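\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}

\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Rc}{\mathcal{R}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\VV}{\mathbb{V}}
\newcommand{\Vs}{V^\star}
\newcommand{\Qs}{Q^\star}
\newcommand{\Vt}{\widetilde V}
\newcommand{\Ph}{\widehat P}
\newcommand{\Ot}{\widetilde O}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\rec}{\operatorname{rec}}
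\newcommand{\slack}{\operatorname{slack}}
\newcommand{\Reg}{\mathrm{Regret}}
\newcommand{\Ret}{\mathrm{Ret}}

\title{Reward Shaping at the Optimal Rate:\\ Minimax Regret and Multi-Step Pruning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A shaping function that bounds the optimal value from above lets a reinforcement learning agent ignore part of the state space. Gupta, Pacchiano, Zhai, Kakade and Levine made this precise with a regret bound in terms of an effective state space. Their bound and its later refinement lose polynomial factors in the horizon and have a burn-in cost quadratic in the number of effective states. Under the same assumptions, we give an algorithm that removes both losses. We also prove a matching lower bound, which determines the minimax regret up to logarithmic factors for every number of episodes. The same algorithm competes with a second effective state space, defined through the loss accumulated along a path as in A$^*$ search, which can be exponentially smaller. This guarantee does not depend on the total number of states, even logarithmically, and it has a version that is stable under perturbations of the dynamics.
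\end{abstract}

\section{Introduction}

An agent with no prior knowledge has to be prepared to try every action in every state. Its worst-case regret therefore grows with the size of the state space, however well it explores. In practice this cost is avoided by reward shaping, which tells the agent roughly how promising each state is. Gupta et al.~\cite{gupta} model such knowledge as a function $\Vt$ with $\Vs\le\beta\Vt$, where $\Vs$ is the optimal value function. They prove that their algorithm, UCBVI-Shaped, pays $\sqrt T$ regret only on an \emph{effective} state space, plus a cost logarithmic in $T$ for ruling out the other states.

Their theorem leaves two matters open. The first is the rate: the bound carries several powers of the horizon $H$ and a quadratic burn-in term, and it comes with no lower bound. The second is the effective state space itself. A state is discarded only when every route to it contains a \emph{single} action whose loss exceeds the error of the shaping function. A shaping function that is off by a factor of two may therefore prune nothing, even where A$^*$ search with the same heuristic would ignore almost every state. We ask:
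\begin{center}
\emph{How much of the state space can a shaping function remove,\\ and what is the least regret at which it can be removed?}
\end{center}

We study an optimistic algorithm, MVP-Shaped. Like UCBVI-Shaped, it clips its values at $\beta\Vt$. Its distinguishing feature is that the empirical model changes slowly: an episode can update at most one state-action pair, and an update may have to wait for several episodes. This limits how strongly the discarded states can influence the estimates on the states that matter, and it lets us confine the whole statistical analysis to the latter.

The result is the minimax rate for the pruning notion of~\cite{gupta}, together with guarantees for two more general notions. In the first, small losses add up along a path. In the second, the dynamics may leak a small amount of probability into the discarded region.

\section{Related Work}

\paragraph{Regret Analysis with Value Advice.}
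The closest results are those of Gupta et al.~\cite{gupta} and of Reboul and Halconruy~\cite{reboul}. The latter use upper and lower value envelopes and reduce the factor $H$ in the leading term to $\sqrt H$. They keep the one-step pruning rule and the quadratic burn-in. Section~\ref{sec:pruning} compares the bounds. Golowich and Moitra~\cite{golowich} study advice about $\Qs$. Such advice can rule out an action without trying it, which advice about $\Vs$ cannot do when the transitions are unknown. Li et al.~\cite{li} give gap-dependent bounds for a model-free learner with optimistic potentials.

\paragraph{Regret Analysis in Tabular MDPs.}
Without advice, Zhang et al.~\cite{settling} obtain the minimax rate with no burn-in, and Zamir et al.~\cite{zamir} remove the logarithmic factors for large $T$. We use the monotone bonus of MVP~\cite{mvp}. From~\cite{settling} we take the idea of decoupling values from samples by a union bound over histories of doubling sample sizes. Their union bound costs the size of the whole state-action space, so it has to be localized here. Gap-dependent bounds~\cite{dann,chen} also retain terms polynomial in the size of the whole space. Among these, Dann et al.~\cite{dann} already exploit the gaps accumulated on the way to a state. Chen, Pacchiano and Zhang~\cite{statefree} obtain bounds in terms of the reachable states. We borrow their union bound over pairs in order of first visit. They also truncate trajectories and admit a state only after repeated visits.

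\paragraph{Heuristic Search and Model Selection.}
Our multi-step pruning rule is a stochastic version of the expansion rule of A$^*$~\cite{astar}. Truncating an MDP and placing heuristic values on the fringe is standard in planning with a known model~\cite{lao}. We tune our one parameter by regret balancing~\cite{balancing}, with optimistic values serving as certificates in the spirit of~\cite{certificates}.

\section{Overview}

We consider an episodic MDP with finite state space $\Sc$, finite action space $\Ac$, horizon $H$ and initial state $s_1$. A pair $x=(s,a)$ has a known reward $r(x)$ and an unknown next-state distribution $P_x$. We write $P_xf$ and $\Var_x(f)$ for the mean and variance of $f$ under $P_x$. The optimal values are $\Vs$ and $\Qs$, and $\gap(x)=\Vs(s)-\Qs(x)$. The learner plays a policy $\pi_t$ in episode $t$, and
\[
\Reg(T)=\sum_{t=1}^T\big(\Vs(s_1)-V^{\pi_t}(s_1)\big).
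\]
Our assumptions are those of~\cite{gupta}.

\begin{assumption}\label{as:shape}
The learner knows a function $U=\beta\Vt$ with $\Vs\le U$.
\end{assumption}
\begin{assumption}
All rewards lie in $[0,1]$.
\end{assumption}
\begin{assumption}\label{as:layer}
The states form disjoint layers $\Sc_1,\dots,\Sc_H$, and every transition moves to the next layer. Layer $H$ leads to a terminal state $\perp\notin\Sc$, at which $U$ and all value functions vanish.
\end{assumption}

Thus the size of a set of states counts its states in all layers. Fix $T\ge1$ and $\delta\in(0,1)$, and put
\[
B=\max_sU(s),\qquad
\VV=\max_\pi\E_\pi\sum_{h=1}^H\Var_{x_h}(\Vs),\qquad
L=\ln\frac{100T^3}{\delta},\qquad J=\lfloor\log_2T\rfloor+1 .
\]
We assume $B>0$. The total variance satisfies $\VV\le\min\{B^2,2B\Vs(s_1)\}$ by Lemma~\ref{lem:totalvar}. We write $a\lesssim b$ when $a\le cb$ for an absolute constant $c$, and $\Ot$ hides logarithmic factors.

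\begin{theorem}[Main, informal]
Let $B=1$. Discard every state that can be reached only by losing, at some point along the way, a total of at least $\Delta$ more than the error of $U$ at that point. If $d$ state-action pairs remain, then MVP-Shaped satisfies
\[
\Reg(T)=\Ot\big(\sqrt{dT}+d/\Delta^2\big)
\]
without knowing $d$ or $\Delta$. The hidden factors depend only on $T$ and $\delta$. Both terms are necessary.
\end{theorem}

\paragraph{Contributions.}
Theorem~\ref{thm:main}(a) removes every explicit factor of $H$, and the quadratic burn-in, from the main theorem of~\cite{gupta}. Theorem~\ref{thm:lower} shows that the resulting rate is minimax optimal up to logarithms. Theorem~\ref{thm:main}(b) replaces the effective state space by a subset that can be exponentially smaller. Theorem~\ref{thm:main}(c) applies to an arbitrary set of states, at a price that is continuous in the dynamics.

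\section{The MVP-Shaped Algorithm}\label{sec:alg}

The algorithm first divides $r$ and $U$ by $B$. In these units $0\le r\le\Qs\le\Vs\le U\le1$.

For each pair $x$ the learner stores a list of $\rec(x)$ observed next states. It plans with only the first $n(x)$ of them, where the \emph{size} $n(x)$ is zero or a power of two. Let $\Ph_{x,n}$ be the empirical distribution of the first $n$ records, and define
\[
F_n(p,v)=pv+\max\Big\{4\sqrt{\Var_p(v)L/n},\;16L/n\Big\}.
\]
Planning is the backward recursion
\begin{equation}\label{eq:plan}
Q(x)=\begin{cases}r(x)+F_{n(x)}(\Ph_{x,n(x)},V)&\text{if }n(x)\ge1,\\ 1&\text{if }n(x)=0,\end{cases}
\qquad V(s)=\min\Big\{U(s),\max_aQ(s,a)\Big\}.
\end{equation}
A pair is \emph{due} in an episode if $\rec(x)+1\ge2n(x)$ at the start of that episode. One more record then suffices to increase its size. Only the first due pair on a trajectory makes progress towards such an increase.

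\begin{algorithm}[h]
\caption{Base learner with patience $k$}\label{alg:base}
\begin{algorithmic}[1]
\State Every pair starts with no records, no tokens and size $0$.
\For{each episode}
\State Compute $Q,V$ by~\eqref{eq:plan}. Play greedily in $Q$, breaking ties in a fixed order.
\State Record the transitions up to and including the first due pair (all of them if none is due).
\State Give one token to the first due pair $x$, if there is one.
\State If $x$ now has $k$ tokens, \emph{commit} it: remove its tokens and set $n(x)\gets\max\{1,2n(x)\}$.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[h]
\caption{MVP-Shaped}\label{alg:main}
\begin{algorithmic}[1]
\State Create a copy of Algorithm~\ref{alg:base} for each $k\in\{1,2,4,\dots,2^{J-1}\}$, with its own data and score $0$.
\For{$t=1,\dots,T$}
\State Let a copy with the smallest score play one episode.
\State Add to its score its planned value $V(s_1)$ minus the total reward of that episode.
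\EndFor
\end{algorithmic}
\end{algorithm}

At a state with no committed pair we have $V=U$. Planning therefore involves only the stored data, and the running time is polynomial in $T$, $H$ and $|\Ac|$.

\section{Analyzing MVP-Shaped}

The first step is that clipping and delayed updates preserve optimism (Appendix~\ref{app:opt}).

\begin{lemma}\label{lem:opt}
With probability at least $1-2T^2e^{-L}$, Algorithm~\ref{alg:base} has $Q\ge\Qs$ and $V\ge\Vs$ everywhere in each of its first $T$ episodes.
\end{lemma}

\subsection{Pruning of the State Space}\label{sec:pruning}

A \emph{path} is a sequence $s_1,a_1,\dots,a_{h-1},s_h$ that starts at the initial state and whose transitions have positive probability. We write $x_j=(s_j,a_j)$. Let $\err=U-\Vs\ge0$ be the shaping error, and fix a margin $\Delta>0$.

\paragraph{One-Step Pruning.}
Define
\[
\Delta_x=\Vs(s)-r(x)-P_xU=\gap(x)-P_x\err .
\]
Following~\cite{gupta}, call $x$ \emph{pseudosuboptimal} if $\Delta_x\ge\Delta$. Let $\Rc_\Delta\subseteq\Sc$ be the set of endpoints of paths that use no such pair. Let $\partial_\Delta$ be the set of pseudosuboptimal pairs in $\Rc_\Delta\times\Ac$. In the notation of~\cite{gupta}, $\Rc_\Delta=\Sc\setminus\mathrm{PathPseudoSub}_\Delta$ and $\partial_\Delta=\mathrm{BoundaryPseudoSub}_\Delta$.

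\paragraph{Multi-Step Pruning.}
Call a path to $s_h$ \emph{plausible} if
\begin{equation}\label{eq:plausible}
\sum_{i\le j}\gap(x_i)<\Delta+\min\big\{P_{x_j}\err,\ \err(s_{j+1})\big\}\qquad\text{for every }j<h .
\end{equation}
Let $\Cc_\Delta\subseteq\Sc$ be the set of endpoints of plausible paths. With deterministic transitions, \eqref{eq:plausible} says that the reward collected so far plus $U(s_{j+1})$ exceeds $\Vs(s_1)-\Delta$. This is the expansion rule of A$^*$ with margin $\Delta$.

\paragraph{Approximate Pruning.}
Both sets depend on the supports of the $P_x$, so very unlikely transitions can enlarge them greatly. For a stable notion, take any $C\subseteq\Sc$ containing $s_1$. Define $V^{C,\Delta}=U+\Delta$ on $\Sc\setminus C$, and $V^{C,\Delta}(s)=\max_a\{r(s,a)+P_{s,a}V^{C,\Delta}\}$ for $s\in C$. The \emph{leakage} of $C$ is
\[
\varepsilon(C,\Delta)=V^{C,\Delta}(s_1)-\Vs(s_1)\ge0 .
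\]

\begin{proposition}\label{prop:sets}
For $0<\Delta\le B$ we have $\Cc_\Delta\subseteq\Rc_\Delta$ and $\varepsilon(\Cc_\Delta,\Delta)=0$. If each $P_x$ is changed by at most $\eta$ in total variation, the leakage of any fixed set changes by at most $4BH\eta$.
\end{proposition}

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{as:shape}--\ref{as:layer}, with probability at least $1-\delta$, MVP-Shaped satisfies all of the following.
\begin{enumerate}
\item[(a)] For every $\Delta>0$, with $d=|\Rc_\Delta||\Ac|$ and $M=\sum_{x\in\partial_\Delta}B^2/\Delta_x^2$,
\[
\Reg(T)\lesssim L^4\Big(\sqrt{\VV dT}+Bd+B\min\big\{M,\sqrt{|\Sc||\Ac|M}\big\}\Big).
\]
\item[(b)] For every $\Delta\in(0,B]$, with $d=|\Cc_\Delta||\Ac|$,
\[
\Reg(T)\lesssim L^4\Big(\sqrt{\VV dT}+\frac{B^3d}{\Delta^2}\Big).
\]
\item[(c)] For every $\Delta\in(0,B]$ and every $C\subseteq\Sc$ containing $s_1$, with $d=|C||\Ac|$,
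\[
\Reg(T)\lesssim L^4\,\frac B\Delta\Big(B\sqrt{dT}+\varepsilon(C,\Delta)\,T\Big).
\]
\end{enumerate}
\end{theorem}

To compare with earlier work, let $d=|\Rc_\Delta||\Ac|$, $m=|\partial_\Delta|$ and $D=|\Sc||\Ac|$, and drop logarithms. For $\beta$ bounded away from $1$, the full version of the main theorem of~\cite{gupta} gives
\[
HB\sqrt{dT}+\min\Big\{\frac{HB^3m}{\Delta^2}+H^2B|\Rc_\Delta|d,\;\;\frac{B^2\sqrt{HDm}}{\Delta}+H^2B|\Sc|D\Big\}.
\]
Since $\VV\le B^2$ and regret never exceeds $BT$, part (a) gives
\[
B\sqrt{dT}+\min\Big\{\frac{B^3m}{\Delta^2},\;\frac{B^2\sqrt{Dm}}{\Delta}\Big\}.
\]
The state-value bound of~\cite{reboul} has leading term $(R^{\max}+D^{\max})\sqrt{HdT}$ and a burn-in term $D^{\max}H|\Rc_\Delta|d$. Here $R^{\max}$ and $D^{\max}$ are the range and the width of their envelopes, and both equal $B$ when the lower envelope is zero. Since $\VV\le H(R^{\max})^2$, our leading term is no larger even when they are given a tight lower envelope. In that case their lower-order terms can be smaller than ours.

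Taking $\Delta>B$ in (a) gives $\Ot(\sqrt{\VV DT}+BD)$, which matches the advice-free bound of~\cite{settling} in terms of $\VV$. Parts (b) and (c) do not involve $|\Sc|$ at all. This matters in tree-like problems, where $\log|\Sc|$ is of order $H$.

\subsection{Proof Intuitions and Sketch for Theorem~\ref{thm:main}}

Let $B=1$. Fix a set $C$ of states with $d$ pairs, and let $N$ be the number of episodes that leave $C$ before meeting a due pair.

\paragraph{Removing the Horizon and the Burn-In.}
The quadratic burn-in of earlier bounds is the price of the dependence between $\Ph_x$ and the planned values. Given the samples, our planned values are determined by the list of commits, and this list has length at most $dJ+N/k$. We name a commit outside $C$ by pointing to a sample that leads to it, which takes $O(\log T)$ bits. A union bound over lists then controls the dependence at a total cost of $\Ot(d+N/k)$. Waiting for tokens costs $\Ot(kd)$ episodes. A convex potential absorbs the remaining variance terms with no loss per layer. The regret is therefore $\Ot(\sqrt{\VV dT}+kd+N)$.

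\paragraph{State Pruning.}
It remains to bound $N$. In (a), a boundary pair is abandoned after $\Ot(\Delta_x^{-2})$ visits, and $k=1$ suffices. In (b), no single action need look bad. Let $N(u)$ count the episodes that accumulate gap at least $u$ before leaving $C$ or meeting a due pair. Restarting the analysis when the accumulated gap crosses $u/2$ gives, up to logarithms,
\[
uN(u)\le\sqrt{d\,N(u/2)}+kd+N/k\qquad(0<u\le\Delta).
\]
Since $N\le N(\Delta)$, iterating over $u=\Delta,\Delta/2,\dots$ yields $N=\Ot(d/\Delta^2)$ when $k$ is of order $1/\Delta$. This is where patience is needed: with $k=1$, the term $N/k$ would exceed the left side. Part (c) uses the same inequality once, from the start of the episode. The full proof is in Appendices~\ref{app:full} and~\ref{app:support}.

\section{Practical Considerations: Online Selection of the Patience}

The right patience depends on the unknown margin. Online model selection is usually expensive, but here all copies are optimistic. Up to noise, the score of a copy is thus an observable upper bound on its regret, and equalizing the scores costs only a factor $J$. Let $\Sigma_k$ be the largest score, including the initial score $0$, that copy $k$ would reach if it were allowed to play $T$ episodes. Appendix~\ref{app:select} shows that with high probability, in the units $B=1$,
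\begin{equation}\label{eq:select}
\Reg(T)\lesssim L\Big(\min_k\Sigma_k+\sqrt{\VV T}+1\Big).
\end{equation}

\section{Examples and Lower Bound}

\subsection{How much more does multi-step pruning remove?}

Take a deterministic binary tree with $H$ layers. At each state outside the last layer, one of the two actions is a mistake. A state of the last layer reached with $j$ mistakes pays $2^{-j}$ under either action, and all other rewards are zero. Then $\Vs(s)=2^{-j}$ at every state reached with $j$ mistakes. Let $\beta=4$ and take any $\Vt$ with $\Vs/2\le\Vt\le\Vs$, so that $2\Vs\le U\le4\Vs$.

Every pair has $\Delta_x\le0$. Hence $|\Rc_\Delta|=2^H-1$ for every $\Delta>0$, and the bounds of~\cite{gupta,reboul} quoted above are vacuous until $T$ is exponential in $H$. In contrast, a state in $\Cc_{1/2}$ has $U(s)>1/2$, so it is reached with at most two mistakes. Thus $|\Cc_{1/2}|\le H^3$. As $\VV=0$, Theorem~\ref{thm:main}(b) gives
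\[
\Reg(T)\lesssim H^3L^4 .
\]
Now perturb every transition by at most $\eta$ in total variation, keeping Assumption~\ref{as:shape} true. Every policy may then reach every state. Proposition~\ref{prop:sets} and Theorem~\ref{thm:main}(c) still give $\Reg(T)\lesssim L^4(\sqrt{H^3T}+H\eta T)$.

\subsection{Can any algorithm do better?}

Let $\mathfrak M(d,m,D,\Delta)$ be the class of instances satisfying Assumptions~\ref{as:shape}--\ref{as:layer} with $B=1$, $|\Ac|=2$, $|\Rc_\Delta||\Ac|\le d$, $|\partial_\Delta|\le m$ and $|\Sc||\Ac|\le D$.

\begin{theorem}\label{thm:lower}
Let $T\ge1$, $\Delta\in(0,1]$ and $8J\le m\le d\le D$. Put
\[
\rho=\min\bigg\{T,\ \sqrt{DT},\ \sqrt{dT}+\min\Big\{\frac m{\Delta^2},\frac{\sqrt{Dm}}\Delta\Big\}\bigg\}.
\]
Then
\[
J^{-2}\rho\;\lesssim\;\inf_{\text{learners}}\ \sup_{\mathfrak M(d,m,D,\Delta)}\E\,\Reg(T)\;\lesssim\;J^4\rho .
\]
The lower bound holds even for learners that know $d$, $m$, $D$ and $\Delta$.
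\end{theorem}

The dependence $\Delta^{-2}$ is thus necessary, although bandit problems would suggest $\Delta^{-1}$. An action may look only $\Delta$ worse through $U$ while costing a constant each time it is tried. Since $\Cc_\Delta\subseteq\Rc_\Delta$, the case $m=d$ and $D\ge T$ shows that Theorem~\ref{thm:main}(b) is also optimal in the worst case, up to logarithms. The proof is in Appendix~\ref{app:lower}.

\section{Discussion}

For the pruning notion of~\cite{gupta}, the minimax regret is now known up to logarithmic factors. It depends on the horizon only through the number of states and the scale of the values. A shaping function is also useful well beyond that notion. It need not expose any single action as bad, provided that it exposes long enough sequences of mistakes.

Our results have limitations. They concern a new algorithm, and we do not know whether the delayed updates are needed or only convenient for the proof. They assume that $U$ is a valid upper bound and that $T$ is known. We have not optimized the logarithmic factors, whose powers are higher than in~\cite{gupta}, and we do not claim that part (c) is tight.

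\appendix

\section{Full Proofs}\label{app:full}

Throughout the appendices $B=1$; the general case follows by scaling. Note that $J\le\min\{T,L\}$. A claim holds \emph{with high probability} (w.h.p.) if it holds outside a union of failure events, each of probability at most $5T^2e^{-L}=\delta/(20T)$. The proof of any one bound in Theorem~\ref{thm:main} uses at most $3J+10\le20T$ such events. The general concentration tools are collected in Appendix~\ref{app:tech}.

Until Appendix~\ref{app:select} we study one copy of Algorithm~\ref{alg:base}, run for $T$ episodes. We write $n_t,Q_t,V_t$ for the quantities used in episode $t$, and $x_h^t=(s_h^t,a_h^t)$ for its pairs. Let $\Fc_{t,h}$ be generated by the observations up to and including $x_h^t$.

We generate the process from a table of independent variables $Y_{x,i}\sim P_x$, $i\le T$. The $i$-th recorded visit to $x$ moves to $Y_{x,i}$, and unrecorded visits use separate randomness. This gives the correct law, because whether a visit is recorded is decided before its transition. The table defines $\Ph_{x,n}$ for all $x$ and all $n\le T$.

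Fix $C\subseteq\Sc$ with $s_1\in C$ and $d=|C||\Ac|\le T$. Let $\tau_t$ be the first $h\le H$ such that $s_h^t\notin C$ or $x_h^t$ is due, and let $\tau_t=H+1$ if there is none. If $\tau_t\le H$, we say that episode $t$ \emph{escapes} when $s^t_{\tau_t}\notin C$, and that it \emph{stalls} otherwise. Let $N$ be the number of escapes and $K$ the number of commits, and put
\[
\Lambda=dL^3+kdL+L^2N/k .
\]
A step $(t,h)$ is \emph{regular} if none of $x_1^t,\dots,x_h^t$ is due. All steps with $h<\tau_t$ are regular.

\begin{lemma}\label{lem:count}
At most $kdJ$ episodes stall, and $K\le dJ+N/k$. For every $x$ and $n$, at most $n$ regular steps use $x$ while its size is $n$. If a set $\Hc$ of regular steps uses at most $z$ distinct pairs, then for any function $W$,
\begin{equation}\label{eq:cs}
\Xi(\Hc,W):=\sum_{(t,h)\in\Hc}\sqrt{\frac{\Var_{x_h^t}(W)\,L}{n_t(x_h^t)}}\le L\sqrt{z\sum_{(t,h)\in\Hc}\Var_{x_h^t}(W)} .
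\end{equation}
\end{lemma}

\begin{proof}
After $J$ commits a pair has $2n(x)=2^J>T$ and is never due again. So each pair receives at most $kJ$ tokens. Every stall gives a token to a pair in $C\times\Ac$, and a token goes to a pair outside $C\times\Ac$ only in an escaping episode. This proves the first two claims.

A regular step at size $n$ has $n\le\rec(x)<2n-1$ and increases $\rec(x)$, which proves the third claim. It follows that $\sum_{\Hc}1/n_t(x_h^t)\le zJ$, and Cauchy--Schwarz gives~\eqref{eq:cs}.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:opt}}\label{app:opt}

As in~\cite{mvp}, $F_n(p,v)$ is nondecreasing in each coordinate of a $[0,1]$-valued $v$. Indeed, it is continuous and piecewise smooth in $v(s)$. Where the second term of the maximum is active, its derivative is $p(s)$. Where the first is active we have $\Var_p(v)\ge16L/n$, and the derivative is
\[
p(s)\Big(1+4\,(v(s)-pv)\sqrt{L/(n\Var_p(v))}\Big)\ge0 .
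\]

We use the empirical Bernstein inequality~\cite[Theorem~4]{maurer}. For $n\ge2$ i.i.d.\ variables in $[0,1]$ with unbiased sample variance $\hat\sigma^2$, with probability at least $1-2e^{-L}$, the mean exceeds the sample mean by at most $\sqrt{2\hat\sigma^2L/n}+7L/(3(n-1))$. For fixed $x$ and $n$ this gives
\[
P_x\Vs\le\Ph_{x,n}\Vs+2\sqrt{\Var_{\Ph_{x,n}}(\Vs)L/n}+\frac{14L}{3n}\le F_n(\Ph_{x,n},\Vs).
\]
For $n=1$ the conclusion is trivial.

A pair with no records is due, so each episode records at most one new pair. Given the history up to the first recorded visit to a pair, its row of the table is still i.i.d. We may therefore take a union bound over the at most $T$ recorded pairs, in order of appearance, and over the $J$ positive sizes.

On the resulting event we use backward induction. If $V\ge\Vs$ on the next layer and $n=n(x)\ge1$, then $Q(x)\ge r(x)+F_n(\Ph_{x,n},\Vs)\ge\Qs(x)$. If $n(x)=0$, then $Q(x)=1\ge\Qs(x)$. Since $U\ge\Vs$, we get $V\ge\Vs$ on the current layer. \qed

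\subsection{Decoupling Values from Samples}

Fix a deterministic function $W$ with values in $[0,3]$ and $W(\perp)=0$. Define the \emph{excess}
\[
E_t(s)=\begin{cases}V_t(s)-W(s)&s\in C,\\ U(s)-W(s)&s\notin C.\end{cases}
\]
It takes values in $[-3,1]$. Let $\alpha=1/140$. For a function $E$ with values in $[-3,1]$, put
\[
\Phi_{x,n}(E)=n\Big(\Ph_{x,n}\big[E-P_xE+\alpha(E-P_xE)^2\big]-5\alpha\Var_x(E)\Big).
\]
The next lemma combines the layer-by-layer conditioning of~\cite{settling} with an encoding in the style of sample compression~\cite{compression}.

\begin{lemma}\label{lem:decouple}
With probability at least $1-2T^2e^{-L}$, for every $n\in\{1,2,4,\dots,2^{J-1}\}$,
\[
\sum_{x\in C\times\Ac}\ \max_{t\le T}\,\big[\Phi_{x,n}(E_t)\big]_+\lesssim(d+K)L .
\]
\end{lemma}

\begin{proof}
\emph{Step 1: a fixed function.} For deterministic $E$, let $f=E-P_xE+\alpha(E-P_xE)^2$. Then $|f|\le2|E-P_xE|\le8$ and $P_xf=\alpha\Var_x(E)$. Since $e^y\le1+y+y^2$ for $|y|\le1$, we have $P_xe^{\alpha f}\le\exp(5\alpha^2\Var_x(E))$. Hence
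\begin{equation}\label{eq:mgf}
\E\exp\big(\alpha\Phi_{x,n}(E)\big)\le1 .
\end{equation}

\emph{Step 2: codes.} A \emph{code} of length $l\le T$ is a list of $l$ entries, each of which denotes a pair. There are two kinds of entries.
\begin{itemize}
\item A \emph{root} is a pair in $C\times\Ac$ and denotes itself.
\item A \emph{pointer} is a triple $(j,i,a)\in[l]\times[T]\times\Ac$. It denotes $(Y_{x,i},a)$, where $x$ is the pair denoted by entry $j$.
\end{itemize}
We require that following pointers from any entry leads to a root. The layer of that root is the \emph{origin} of the entry. We also require that the origin plus the number of pointers followed is at most $H$. Origins depend only on the code, not on the table. Since $|\Ac|\le d\le T$, there are at most $(2T^3)^l$ codes of length $l$.

Let $\Gc_h$ be generated by the rows of the table in layers $h,\dots,H$. The pair denoted by an entry of origin at least $h$ is $\Gc_h$-measurable.

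Fix a code $\kappa$ of length $l$, an index $0\le p\le l$ and a layer $h$. Keep those of the first $p$ entries whose origin is at least $h$. Give size $2^{\min\{j,J\}-1}$ to each pair denoted by $j\ge1$ of these entries, and size $0$ to all other pairs. Run~\eqref{eq:plan} with these sizes, and let $V^{\kappa,p}$ on $C\cap\Sc_h$ be the result. Do this for each $h$, and set $V^{\kappa,p}=U$ outside $C$. By construction, the restriction of $V^{\kappa,p}$ to $\Sc_h$ is $\Gc_h$-measurable.

\emph{Step 3: a union bound.} Fix $\kappa$ and $n$, and consider
\[
\Pi=\prod_{x\in C\times\Ac}\Big(1+\sum_{p=0}^l\exp\big(\alpha\Phi_{x,n}(V^{\kappa,p}-W)\big)\Big).
\]
The factor of a pair $x$ in layer $h$ depends only on the row of $x$ and on $\Gc_{h+1}$. Given $\Gc_{h+1}$, the factors of layer $h$ are therefore independent, each has mean at most $l+2$ by~\eqref{eq:mgf}, and the factors of later layers are constants. Integrating out the layers in the order $1,\dots,H$ gives $\E\Pi\le(l+2)^d$.

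Apply Markov's inequality and a union bound over $l$, $\kappa$ and $n$. With probability at least $1-(T+1)Je^{-L}$, every code satisfies, for every $n$,
\[
\alpha\sum_{x\in C\times\Ac}\max_p\big[\Phi_{x,n}(V^{\kappa,p}-W)\big]_+\le\ln\Pi\le d\ln(T+2)+l\ln(2T^3)+L .
\]

\emph{Step 4: the run has a code of length $K$.} Let $z_1,\dots,z_K$ be the committed pairs in order, with repetitions. For each $z_j=(s,a)$ and each $i\le T$, draw an arc from $s$ to $Y_{z_j,i}$. For a state $s$ reachable from $C$ along arcs, let $o(s)$ be the largest layer of a state of $C$ from which $s$ is reachable. If $s\in C$, then $o(s)$ is the layer of $s$.

The value $o(s)$ is defined at the state of each $z_j$. Indeed, in the episode that committed $z_j$, all earlier pairs were recorded and were not due, so they had already been committed. They give a chain of arcs starting at $s_1\in C$.

Encode $z_j=(s,a)$ as a root if $s\in C$. Otherwise, take a chain of arcs to $s$ from a state of $C$ in layer $o(s)$. Its last arc comes from some $z_{j'}=(\bar s,\bar a)$ and some $i$ with $s=Y_{z_{j'},i}$. The chain shows $o(\bar s)\ge o(s)$, and the arc shows $o(s)\ge o(\bar s)$. Encode $z_j$ by the pointer $(j',i,a)$. By induction over layers this is a code $\kappa$, whose $j$-th entry denotes $z_j=(s,a)$ and has origin $o(s)$.

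Suppose that $p$ commits precede episode $t$, and fix $h$. The set $\{s:o(s)\ge h\}$ contains $C\cap\Sc_h$ and is closed under arcs. At its states, the sizes assigned in Step~2 agree with $n_t$. The recursion~\eqref{eq:plan} at these states involves no other states, so $V^{\kappa,p}=V_t$ on $C\cap\Sc_h$. Thus $E_t=V^{\kappa,p}-W$, and Step~3 with $l=K$ completes the proof.
\end{proof}

\subsection{A Barrier Inequality}

Call $W$ a \emph{barrier} for $C$ if it is as above and
\[
\slack(x):=W(s)-r(x)-P_xW\ge0\qquad\text{for all }x=(s,a)\in C\times\Ac .
\]
For example, $\Vs$ is a barrier whose slack is $\gap$. Let $\psi(y)=y+y^2/12$. On $[-3,1]$ we have $\frac12\le\psi'\le\frac76$ and $y\le\psi(y)\le2$.

\begin{lemma}\label{lem:barrier}
Let $W$ be a barrier for $C$. Let $\sigma_t\in[H+1]$ be stopping times for $(\Fc_{t,h})_h$, and put $I=\{t:\sigma_t<\tau_t\}$ and $\Hc=\{(t,h):\sigma_t\le h<\tau_t\}$. Then w.h.p., for all $j\le T$,
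\begin{equation}\label{eq:barrier}
\sum_{t\in I,\ t\le j}\bigg(\psi\big(E_t(s^t_{\sigma_t})\big)-\psi\big(E_t(s^t_{\tau_t})\big)+\frac12\sum_{h=\sigma_t}^{\tau_t-1}\slack(x_h^t)\bigg)\lesssim\Xi(\Hc,W)+\Lambda .
\end{equation}
Moreover, w.h.p.,
\begin{equation}\label{eq:xi}
\Xi(\Hc,W)\lesssim L\sqrt{d\,(|I|+L)} .
\end{equation}
\end{lemma}

\begin{proof}
Assume the event of Lemma~\ref{lem:decouple}, and that of Lemma~\ref{lem:fixed} for $W$, all pairs in $C\times\Ac$ and all positive sizes. Take $(t,h)\in\Hc$. Write $x=(s,a)=x_h^t$, $n=n_t(x)$, $\Ph=\Ph_{x,n}$ and $E=E_t$.

The action is greedy, $V_t\le W+E\le1$, and $F_n$ is monotone. Hence $V_t(s)\le r(x)+F_n(\Ph,W+E)$. By the triangle inequality for standard deviations,
\[
F_n(\Ph,W+E)\le\Big(\Ph W+4\sqrt{\Var_{\Ph}(W)L/n}+16L/n\Big)+\Big(\Ph E+4\sqrt{\Var_{\Ph}(E)L/n}\Big).
\]
Lemma~\ref{lem:fixed} bounds the first bracket. The second is at most
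\[
\Ph E+\alpha\Ph(E-P_xE)^2+\frac{4L}{\alpha n}
=P_xE+5\alpha\Var_x(E)+\frac{\Phi_{x,n}(E)+4L/\alpha}{n}.
\]
Subtracting $W(s)$ gives, for an absolute constant $c$,
\[
E(s)-P_xE\le5\alpha\Var_x(E)+\xi_{t,h}-\slack(x),\qquad
\xi_{t,h}=c\sqrt{\frac{\Var_x(W)L}{n}}+\frac{cL+[\Phi_{x,n}(E)]_+}{n}.
\]
By the mean value theorem, $\psi(E(s))-\psi(P_xE)$ equals $E(s)-P_xE$ times a number in $[\frac12,\frac76]$. Also $\psi(P_xE)=P_x\psi(E)-\Var_x(E)/12$, and $\frac76\cdot5\alpha=\frac1{24}$. Therefore
\begin{equation}\label{eq:step}
\psi(E(s))-\psi(E(s_{h+1}^t))+\tfrac12\slack(x)\le\tfrac76\xi_{t,h}+\zeta_{t,h}-\tfrac1{24}\Var_x(E),
\end{equation}
where $\zeta_{t,h}=P_x\psi(E)-\psi(E(s_{h+1}^t))$.

Set $\zeta_{t,h}=0$ outside $\Hc$. Both $E_t$ and the event $(t,h)\in\Hc$ are $\Fc_{t,h}$-measurable, so the $\zeta_{t,h}$ are martingale differences. They are bounded by $5$ and have conditional variance at most $2\Var_x(E)$. Apply Lemma~\ref{lem:freedman} with $\lambda=1/48$. It shows that the last two terms of~\eqref{eq:step} sum to at most $48L$ over every initial segment of $\Hc$.

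By Lemmas~\ref{lem:count} and~\ref{lem:decouple},
\[
\sum_{\Hc}\xi_{t,h}\lesssim\Xi(\Hc,W)+\sum_n\sum_{x\in C\times\Ac}\Big(L+\max_t[\Phi_{x,n}(E_t)]_+\Big)\lesssim\Xi(\Hc,W)+J(d+K)L .
\]
Since $K\le dJ+N/k$, the last term is $\lesssim\Lambda$. Summing~\eqref{eq:step} proves~\eqref{eq:barrier}, with failure probability at most $(4T^2+1)e^{-L}$.

For~\eqref{eq:xi}, note that $P_xW\le W(s)$ on $C\times\Ac$. By Lemma~\ref{lem:totalvar}, we may apply Lemma~\ref{lem:sums} with $b=9$ to the variances of $W$ on $\Hc$. We use the stopping time that equals $\sigma_t$ when $t\in I$ and $H+1$ otherwise. This gives $\sum_\Hc\Var_{x_h^t}(W)\lesssim|I|+L$, and~\eqref{eq:cs} finishes the proof.
\end{proof}

\section{Supporting Results for Section~\ref{sec:pruning}}\label{app:support}

Let $\Ret_t$ be the total reward of episode $t$, and let $Z_t=\sum_h\big(P_{x_h^t}\Vs-\Vs(s_{h+1}^t)\big)$. Telescoping $\Vs$ along the trajectory gives
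\begin{equation}\label{eq:identity}
\Vs(s_1)-\Ret_t=\sum_{h=1}^H\gap(x_h^t)+Z_t .
\end{equation}
Both for a single copy and for MVP-Shaped, w.h.p.,
\begin{equation}\label{eq:noise}
\sum_{t,h}\Var_{x_h^t}(\Vs)\le2\VV T+2L,\qquad\max_{j\le T}\Big|\sum_{t\le j}Z_t\Big|\lesssim\sqrt{\VV TL}+L .
\end{equation}
The first bound follows from Lemmas~\ref{lem:totalvar} and~\ref{lem:sums}. The second then follows from Lemma~\ref{lem:freedman}, applied step by step with both signs and $\lambda=\sqrt{L/(\VV T+L)}$.

\begin{lemma}\label{lem:score}
Let $\Hc=\{(t,h):h<\tau_t\}$. W.h.p.,
\[
\Sigma_k\lesssim\Xi(\Hc,\Vs)+\sqrt{\VV TL}+\Lambda+N\lesssim L\sqrt{\VV dT}+\Lambda+N .
\]
\end{lemma}

\begin{proof}
Take $W=\Vs$ and $\sigma_t=1$ in~\eqref{eq:barrier}. Episodes with $\tau_t=1$ contribute zero to its left side, so we may include them. The term $\psi(E_t(s_{\tau_t}^t))$ is at most $2$, and it vanishes unless the episode escapes or stalls. Using $y\le\psi(y)$, we obtain for all $j$
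\[
\sum_{t\le j}\Big(V_t(s_1)-\Vs(s_1)+\frac12\sum_{h<\tau_t}\gap(x_h^t)\Big)\lesssim\Xi(\Hc,\Vs)+\Lambda+N .
\]
By optimism $V_t(s_1)\ge\Vs(s_1)$, so we can drop the factor $\frac12$ by doubling the constant.

From any step onward, the expected sum of gaps is at most $1$. Lemma~\ref{lem:sums} therefore gives $\sum_t\sum_{h\ge\tau_t}\gap(x_h^t)\lesssim N+kdJ+L$. The score after $j$ episodes is $\sum_{t\le j}(V_t(s_1)-\Ret_t)$, so~\eqref{eq:identity} and~\eqref{eq:noise} give the first inequality. The second follows from~\eqref{eq:cs} and~\eqref{eq:noise}.
\end{proof}

\subsection{Counting Escapes}

\begin{lemma}[One-step pruning]\label{lem:escA}
If $C=\Rc_\Delta$, then w.h.p.\ $N\lesssim LM$.
\end{lemma}

\begin{proof}
This is the counting argument of~\cite{gupta}. In an escaping episode, step $\tau_t-1$ is regular and its pair lies in $\partial_\Delta$. Suppose that $x=(s,a)\in\partial_\Delta$ is used in a regular step at size $n$. By optimism, monotonicity and Lemma~\ref{lem:fixed} applied to $U$,
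\[
\Vs(s)\le Q_t(x)\le r(x)+F_n(\Ph_{x,n},U)\le r(x)+P_xU+c\big(\sqrt{L/n}+L/n\big).
\]
Since $\Delta_x\le1$, this forces $n\lesssim L/\Delta_x^2$. Each size $n$ accounts for at most $n$ regular steps at $x$. Sum over the powers of two and over $x\in\partial_\Delta$.
\end{proof}

For multi-step pruning we need a suitable barrier. For $s\in\Cc_\Delta$, let $g(s)$ be the least total gap of a plausible path to $s$. Put $g=\err+\Delta$ on $\Sc\setminus\Cc_\Delta$, and $g(\perp)=0$. Then $g(s_1)=0$, and~\eqref{eq:plausible} implies $g\le\err+\Delta$ everywhere.

\begin{lemma}\label{lem:g}
Let $x=(s,a)\in\Cc_\Delta\times\Ac$ and $y=g(s)+\gap(x)$. Then $P_xg\le y$ and $P_x(g-\Delta)_+\le(y-\Delta)_+$.
\end{lemma}

\begin{proof}
If $y\ge\Delta+P_x\err$, both claims follow from $g\le\err+\Delta$. Otherwise we show that $g(s')\le y$ for every $s'$ in the support of $P_x$. This is clear if $s'=\perp$ or $y\ge\Delta+\err(s')$. In the remaining case, extend a plausible path to $s$ of total gap $g(s)$ by $(a,s')$. The extension satisfies~\eqref{eq:plausible} and has total gap $y$.
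\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sets}]
Every pair on a plausible path has $\gap(x)<\Delta+P_x\err$, so $\Cc_\Delta\subseteq\Rc_\Delta$.

Outside $\Cc_\Delta$ we have $V^{\Cc_\Delta,\Delta}=\Vs+g$. For $s\in\Cc_\Delta$, Lemma~\ref{lem:g} gives $r(x)+P_x(\Vs+g)\le\Vs(s)+g(s)$. Backward induction yields $V^{\Cc_\Delta,\Delta}\le\Vs+g$, so the leakage is at most $g(s_1)=0$.

For any $C$, backward induction gives $0\le V^{C,\Delta}\le\Vs+2\le3$. A perturbation of size $\eta$ thus changes $V^{C,\Delta}$ by at most $3\eta$ per layer, and $\Vs$ by at most $\eta$ per layer.
\end{proof}

\begin{lemma}[Multi-step and approximate pruning]\label{lem:escB}
There is an absolute constant $c_0\ge1$ with the following property. Let $\Delta\le1$ and $c_0L^2/\Delta\le k\le2c_0L^2/\Delta$.
\begin{enumerate}
\item[(i)] If $C=\Cc_\Delta$, then w.h.p.\ $N\lesssim dL^3/\Delta^2$.
\item[(ii)] For any $C$, w.h.p.\ $N\lesssim\big(L\sqrt{dT}+\varepsilon(C,\Delta)T\big)/\Delta+dL^3/\Delta^2$.
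\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $W=\Vs+(g-\Delta)_+$. Then $\Vs\le W\le U$, with $W=U$ outside $C$. By Lemma~\ref{lem:g}, for $x=(s,a)\in C\times\Ac$,
\[
\slack(x)\ge\gap(x)+(g(s)-\Delta)_+-(g(s)+\gap(x)-\Delta)_+=\min\{\gap(x),(\Delta-g(s))_+\}.
\]
In particular, $W$ is a barrier.

Let $G_h^t=\sum_{j<h}\gap(x_j^t)$. If $h\le H$ and $G_h^t<\Delta$, then the trajectory up to $s_h^t$ is plausible. In that case $s_h^t\in C$, $g(s_h^t)\le G_h^t$ and $W(s_h^t)=\Vs(s_h^t)$. It follows that every escaping episode has $G^t_{\tau_t}\ge\Delta$, and that
\begin{equation}\label{eq:slack}
\slack(x_h^t)\ge\min\{G_{h+1}^t,\Delta\}-\min\{G_h^t,\Delta\}\qquad\text{for all }h<\tau_t .
\end{equation}

We now use a level-set iteration in the manner of De Giorgi. Put $u_i=2^{-i}\Delta$ and $N_i=|\{t:G^t_{\tau_t}\ge u_i\}|$, so that $N\le N_0$. Fix $0\le i<J$. Let $\sigma_t$ be the first $h\le H$ with $G_{h+1}^t\ge u_{i+1}$, or $H+1$ if there is none. This is a stopping time, and the set $I$ of Lemma~\ref{lem:barrier} has $N_{i+1}$ elements. For $t\in I$, the three terms in~\eqref{eq:barrier} behave as follows.
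\begin{itemize}
\item Since $G^t_{\sigma_t}<u_{i+1}<\Delta$, optimism gives $E_t(s^t_{\sigma_t})\ge0$.
\item We have $E_t(s^t_{\tau_t})=0$ unless the episode stalls, and stalls contribute at most $2kdJ\le2\Lambda$ in total.
\item The sum of slacks is nonnegative. By~\eqref{eq:slack}, it is at least $u_i-u_{i+1}=u_{i+1}$ in each of the $N_i$ episodes with $G^t_{\tau_t}\ge u_i$.
\end{itemize}
Hence~\eqref{eq:barrier} and~\eqref{eq:xi} give, for an absolute constant $c$,
\[
N_i\le\frac{c\,2^i}{\Delta}\Big(L\sqrt{dN_{i+1}}+\Lambda\Big)\le\frac{N_{i+1}}8+\frac{2c^24^idL^2}{\Delta^2}+\frac{c\,2^i\Lambda}\Delta .
\]
Multiply by $8^{-i}$ and sum over $0\le i<J$. Since $8^{-J}N_J\le1$, we get
\[
N\le N_0\le c'\Big(\frac{dL^2}{\Delta^2}+\frac{dL^3+kdL}{\Delta}+\frac{L^2N}{k\Delta}\Big).
\]
The constant $c'$ is absolute and does not depend on $k$. If $c_0\ge2c'$, the last term contributes at most $N/2$, and (i) follows.

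(ii) The function $W=V^{C,\Delta}$ takes values in $[0,3]$ and is a barrier by its definition. Apply Lemma~\ref{lem:barrier} with $\sigma_t=1$, again including the episodes with $\tau_t=1$. By optimism, $\psi(E_t(s_1))\ge-\varepsilon(C,\Delta)$. The term $\psi(E_t(s^t_{\tau_t}))$ equals $\psi(-\Delta)\le-\Delta/2$ on an escape, is at most $2$ on a stall, and is zero otherwise. Thus
\[
\Delta N\lesssim\varepsilon(C,\Delta)T+L\sqrt{dT}+\Lambda .
\]
For $c_0$ large enough, the term $L^2N/k$ of $\Lambda$ is absorbed as before.
\end{proof}

\subsection{Model Selection}\label{app:select}

We prove~\eqref{eq:select}. Generate independent runs of $T$ episodes, one for each copy. MVP-Shaped can be realized by revealing, at each time, the next episode of the chosen copy. W.h.p.\ all $J$ copies are optimistic.

Fix $k$. Whenever a copy is chosen, its score is at most the current score of copy $k$, and hence at most $\Sigma_k$. One episode raises a score by at most $1$. Every final score is therefore at most $\Sigma_k+1$. Summing over the copies and using optimism,
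\[
\sum_{t=1}^T\big(\Vs(s_1)-\Ret_t\big)\le J(\Sigma_k+1).
\]
By~\eqref{eq:identity} and~\eqref{eq:noise}, applied to the combined run, $\sum_{t,h}\gap(x_h^t)\lesssim L(\Sigma_k+\sqrt{\VV T}+1)$. Given the earlier episodes, the expectation of $\sum_h\gap(x_h^t)$ is $\Vs(s_1)-V^{\pi_t}(s_1)$. So Lemma~\ref{lem:sums} gives $\Reg(T)\le2\sum_{t,h}\gap(x_h^t)+4L$, which proves~\eqref{eq:select}. \qed

\subsection{Full Proof of Theorem~\ref{thm:main}}

All the right-hand sides in the theorem are deterministic and at least $1$. It suffices to prove a single bound that is within a factor of two of their infimum. Since $\Reg(T)\le T$, we may assume $d\le T$. By~\eqref{eq:select}, it is enough to find a copy whose $\Sigma_k$ satisfies the claimed bound with $L^3$ in place of $L^4$.

\paragraph{Part (a).}
Take $k=1$. Lemmas~\ref{lem:score} and~\ref{lem:escA} with $C=\Rc_\Delta$ give
\[
\Sigma_1\lesssim L\sqrt{\VV dT}+L^3(d+M).
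\]
With $D=|\Sc||\Ac|$, this proves the claim when $M\le D$.

Suppose that $D<M$. We may assume $D\le T$, since otherwise $\sqrt{DM}>T$. Apply the first inequality of Lemma~\ref{lem:score} to the set $\Sc$, from which no episode escapes. With $\Hc$ the set of all regular steps,
\[
\Sigma_1\lesssim\Xi(\Hc,\Vs)+\sqrt{\VV TL}+DL^3 .
\]
Now let $\tau_t$ and $N$ refer to $\Rc_\Delta$ again, and split $\Hc$ at $\tau_t$. The steps before $\tau_t$ use at most $d$ pairs. By~\eqref{eq:cs} and~\eqref{eq:noise}, they contribute $\lesssim L\sqrt{d(\VV T+L)}$ to $\Xi$. The other regular steps come after an escape. By Lemmas~\ref{lem:totalvar}, \ref{lem:sums} and~\ref{lem:escA}, their variances sum to $\lesssim N+L\lesssim LM$. By~\eqref{eq:cs}, they contribute $\lesssim L^{3/2}\sqrt{DM}$. Since $d\le D\le\sqrt{DM}$, we conclude that
\[
\Sigma_1\lesssim L\sqrt{\VV dT}+L^3\sqrt{DM}.
\]

\paragraph{Parts (b) and (c).}
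Take a power of two $k$ as in Lemma~\ref{lem:escB}. If $k>T$, then $T\lesssim L^2/\Delta$ and both claims are trivial. Otherwise $k$ is one of the copies. For this $k$ we have $\Lambda\lesssim dL^3/\Delta+N$, so Lemma~\ref{lem:score} gives
\[
\Sigma_k\lesssim L\sqrt{\VV dT}+dL^3/\Delta+N .
\]
Part (b) follows from Lemma~\ref{lem:escB}(i). In part (c) we may assume $\sqrt{dT}/\Delta\le T$, which implies $d/\Delta^2\le\sqrt{dT}/\Delta$. The claim then follows from Lemma~\ref{lem:escB}(ii) and $\VV\le1$. \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

For the upper bound, take $\delta=1/(2T)$ and apply Theorem~\ref{thm:main}(a) with margins $\Delta$ and $2$. The additive terms $d$ and $D$ are absorbed because $\Reg(T)\le T$ and $\min\{z,T\}\le\sqrt{zT}$.

The lower bound uses the averaging argument of~\cite{auer}. The construction must keep the effective state space small without letting the learner find it quickly.

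\paragraph{The Instances.}
Fix integers $q,\ell\ge1$ and $\gamma\in(0,\frac12]$. If $\ell>1$, assume $\ell\Delta\le\frac12$. Both actions at $s_1$ lead to the root of a uniformly random one of $q$ binary trees. The states of a tree are the binary words of length less than $\ell$. Taking action $a$ at a word $w$ of length $j-1$ is called the \emph{edge} $wa$, of depth $j$.

An edge of depth $j<\ell$ moves to the state $wa$ with probability $1-1/\ell$, and otherwise holds a lottery. An edge of depth $\ell$ always holds a lottery. A lottery moves to a winning chain or a losing chain, where the agent then stays. Each chain has one state in each of the layers $3,\dots,H$, where $H=\ell+2$. The last state of the winning chain pays $1$ under both actions, and all other rewards are zero.

Tree $i$ has a secret word $\theta_i\in\{0,1\}^\ell$. An edge that is a prefix of $\theta_i$ wins its lottery with probability $\frac12$. Any other edge wins with probability $\frac12-\ell\Delta$ if its depth is less than $\ell$, and $\frac12-\gamma$ if its depth is $\ell$.

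Let $U=1$ on the winning chain, $U=0$ on the losing chain, and $U=\frac12$ at all other states. Then $U\ge\Vs$, and $U$ does not depend on the secrets. At $s_1$ and at the proper prefixes of $\theta_i$ we have $\Vs=\frac12$. An edge of depth less than $\ell$ that leaves the secret path has $P_xU=\frac12-\Delta$, so it is pseudosuboptimal. Therefore
\begin{equation}\label{eq:sizes}
|\partial_\Delta|\le|\Rc_\Delta||\Ac|\le2(1+q\ell+2\ell)\le8q\ell,\qquad
|\Sc||\Ac|=2\big(1+q(2^\ell-1)+2\ell\big)\le4q2^\ell .
\end{equation}

\paragraph{The Information Bound.}
Let $T_0\in(0,T]$, and assume $T_0\le q/(64\ell\Delta^2)$ if $\ell>1$. Set $\gamma=\min\{\frac12,\frac18\sqrt{q2^\ell/T_0}\}$, and draw the secrets independently and uniformly. We claim that every learner has
\begin{equation}\label{eq:lb}
\E\,\Reg(T)\ge\frac{\gamma T_0}{4e}\gtrsim\min\big\{T_0,\sqrt{q2^\ell T_0}\big\}.
\end{equation}

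We may condition on the learner's internal randomness. The episodes before $t$ then determine the word $\hat\theta_{t,i}$ that the learner will follow in tree $i$ if no lottery interrupts it. Each episode holds exactly one lottery, and no lottery is won with probability above $\frac12$. An edge of depth $\ell$ in tree $i$ is played with probability $(1-1/\ell)^{\ell-1}/q\ge1/(eq)$. So the regret of episode $t$ is at least
\[
\frac{\gamma}{eq}\,\big|\{i:\hat\theta_{t,i}\ne\theta_i\}\big| .
\]

Fix $t\le\lceil T_0\rceil$, a tree $i$, and the other secrets. Let $\mathbb P_\theta$ be the law of the first $t-1$ episodes when $\theta_i=\theta$. Let $\mathbb P_0$ be their law when every edge of tree $i$ has the lower winning probability. The two models differ only on the prefixes of $\theta$. We have $\mathrm{KL}(\mathrm{Ber}(\frac12-u)\,\|\,\mathrm{Ber}(\frac12))\le4u^2$. A visit to a prefix of $\theta$ thus contributes at most $4\ell\Delta^2$ to the divergence at depth $j<\ell$, and at most $4\gamma^2$ at depth $\ell$.

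Under $\mathbb P_0$, the edges of depth $j$ in tree $i$ receive at most $T_0/q$ visits in total, in expectation. A given one of them is a prefix of a uniform $\theta$ with probability $2^{-j}$. By the chain rule,
\[
2^{-\ell}\sum_\theta\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_\theta)\le\frac{4T_0}q\Big(\ell\Delta^2\sum_{1\le j<\ell}2^{-j}+2^{-\ell}\gamma^2\Big)\le\frac18 .
\]
Pinsker's and Jensen's inequalities now give $\Pr(\hat\theta_{t,i}=\theta_i)\le2^{-\ell}+\frac14\le\frac34$. Summing over $i$ and $t$ proves~\eqref{eq:lb}.

\paragraph{The Choice of Parameters.}
With $M=m/\Delta^2$, we have $\rho\le\rho_1+\rho_2$, where
\[
\rho_1=\min\{T,\sqrt{dT}\},\qquad\rho_2=\min\{T,\sqrt{DT},M,\sqrt{DM}\}.
\]
It suffices to treat the two terms separately.

For $\rho_1$, take $\ell=1$, $q=\lfloor d/8\rfloor$ and $T_0=T$, and replace $U$ by the constant $1$ on $\Sc$. Then $\partial_\Delta$ is empty and $|\Sc||\Ac|\le d$, so the instances lie in the class. By~\eqref{eq:lb}, the regret is $\gtrsim\rho_1$.

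If $\Delta>1/(2J)$, then $M\le4J^2d$, so $\rho_2\le2J\rho_1$ and we are done. Otherwise take
\[
q=\Big\lfloor\frac m{8J}\Big\rfloor,\qquad
\ell=\min\Big\{J,\Big\lfloor\log_2\frac D{4q}\Big\rfloor\Big\},\qquad
T_0=\min\Big\{T,\frac q{64\ell\Delta^2}\Big\}.
\]
Then $q,\ell\ge1$ and $\ell\Delta\le\frac12$, and the instances lie in the class by~\eqref{eq:sizes}. Moreover $q2^\ell\ge\min\{T,D/8\}$ and $T_0\ge\min\{T,M\}/(1024J^2)$. By~\eqref{eq:lb}, the regret is $\gtrsim\min\{T_0,\sqrt{DT_0}\}\gtrsim J^{-2}\rho_2$. \qed

\section{Supporting Technical Lemmas}\label{app:tech}

These lemmas are standard. We include short proofs of the forms we use.

\begin{lemma}[Freedman's inequality~\cite{freedman}]\label{lem:freedman}
Let $\zeta_i$ be martingale differences with $|\zeta_i|\le b$ and conditional variances $v_i$. Fix $0<\lambda\le1/b$. With probability at least $1-e^{-L}$, we have $\sum_{i\le j}\zeta_i\le\lambda\sum_{i\le j}v_i+L/\lambda$ for all $j$.
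\end{lemma}

\begin{proof}
Since $e^y\le1+y+y^2$ for $|y|\le1$, the process $\exp\big(\sum_{i\le j}(\lambda\zeta_i-\lambda^2v_i)\big)$ is a supermartingale. Apply Ville's maximal inequality.
\end{proof}

\begin{lemma}[A fixed function]\label{lem:fixed}
Fix $x$, $n$ and a function $W$ with values in $[0,3]$. With probability at least $1-2e^{-L}$,
\[
\Ph_{x,n}W+4\sqrt{\Var_{\Ph_{x,n}}(W)L/n}+16L/n-P_xW\lesssim\sqrt{\Var_x(W)L/n}+L/n .
\]
\end{lemma}

\begin{proof}
Let $v=\Var_x(W)$. Apply Lemma~\ref{lem:freedman} to $W(Y_{x,i})-P_xW$ with $\lambda=\sqrt{L/(nv+9L)}$. This gives $\Ph_{x,n}W-P_xW\lesssim\sqrt{vL/n}+L/n$. Apply it again to $(W(Y_{x,i})-P_xW)^2-v$, whose variance is at most $9v$, with $\lambda=1/9$. This gives $\Var_{\Ph_{x,n}}(W)\le2v+9L/n$.
\end{proof}

\begin{lemma}[Total variance]\label{lem:totalvar}
Let $W$ take values in $[0,b]$, and let $\sigma,\tau\in[H+1]$ be stopping times within an episode. Suppose that $P_{x_h}W\le W(s_h)$ whenever $\sigma\le h<\tau$. Given the history at any step, the expected sum of $\Var_{x_h}(W)$ over the remaining steps with $\sigma\le h<\tau$ is at most $b^2$. Also $\VV\le\min\{1,2\Vs(s_1)\}$.
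\end{lemma}

\begin{proof}
The function $\phi(y)=2by-y^2$ increases from $0$ to $b^2$ on $[0,b]$. On the steps in question,
\[
\Var_x(W)=\phi(P_xW)-P_x\phi(W)\le\phi(W(s))-P_x\phi(W).
\]
The right side telescopes in expectation. With $W=\Vs$ and $b=1$, we get $\VV\le\phi(\Vs(s_1))$.
\end{proof}

\begin{lemma}[Sums along episodes]\label{lem:sums}
Let $f_{t,h}\ge0$ be $\Fc_{t,h}$-measurable, with $\E[\sum_{j\ge h}f_{t,j}\mid\Fc_{t,h}]\le b$ for all $t,h$. Put $A_t=\sum_hf_{t,h}$ and $\mu_t=\E[A_t\mid\Fc_{t,1}]$. Let $\sigma_t\in[H+1]$ be stopping times with $f_{t,h}=0$ for $h<\sigma_t$. With probability at least $1-3e^{-L}$,
\[
\sum_tA_t\le2\sum_t\mu_t+2bL,\qquad\sum_t\mu_t\le2\sum_tA_t+4bL,\qquad\sum_tA_t\lesssim b\big(|\{t:\sigma_t\le H\}|+L\big).
\]
\end{lemma}

\begin{proof}
We use Khas'minskii's moment argument. We have $A_t^p\le p!\sum_{h_1\le\dots\le h_p}f_{t,h_1}\cdots f_{t,h_p}$. Conditioning successively from the last index gives $\E[A_t^p\mid\Fc_{t,1}]\le p!\,b^{p-1}\mu_t$. Hence
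\[
\E[e^{A_t/(2b)}\mid\Fc_{t,1}]\le1+\frac{\mu_t}b,\qquad
\E[e^{-A_t/(2b)}\mid\Fc_{t,1}]\le1-\frac{\mu_t}{2b}+\frac{2b\mu_t}{8b^2}=1-\frac{\mu_t}{4b}.
\]
The first two claims follow from Markov's inequality for the associated exponential supermartingales. For the third, note that $\mu_t\le b\Pr(\sigma_t\le H\mid\Fc_{t,1})$. Apply the second claim to the indicators $\mathbf 1\{\sigma_t=h\}$, and combine it with the first.
\end{proof}

\end{document}
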